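# A Convex Approximation of Optimal Autoscaling in Serverless Pipelines, with Square-Root Error and Online Learning Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient methods for serverless autoscaling are known to reach stationary points within small families of threshold policies, under Markovian dynamics. We ask whether a gradient method can approach the best of all policies. We consider pipelines of shared functions, with no concurrency limit and no rejections. Service and initialization times are independent and have known laws. The former have finite means and hazard rates of bounded variation, and the latter have finite variances. Arrivals are exogenous with bounded mean rate, and otherwise arbitrary. We prove that the minimal overhead per unit time $j$, counting idleness, initialization and waiting, equals the value of an explicit convex stochastic program up to $O(1+\sqrt j)$. The constant depends neither on the arrival process nor on the horizon. Online gradient descent can be run on this program along a single trajectory. For stationary ergodic arrivals and a sufficiently rich parametrization, it attains the optimal long-run overhead up to the same error. For Poisson arrivals of rate $\lambda$, the relative gap is $O(\lambda^{-1/4})$.**

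***Index Terms*—Autoscaling, serverless pipelines, setup times, convexity, online learning.**

## I. Introduction

A serverless platform creates and removes function instances as demand changes. An idle instance consumes energy, and a new one becomes usable only after an initialization delay, the *cold start*. An autoscaler must therefore trade idle capacity and initializations against waiting time. In a pipeline of functions these decisions interact, because a delay at one stage reshapes the traffic offered to the next.

Kambale, Anselmi, Ardagna and Gaujal [1] learn three parameters of a threshold policy for a single function while the platform runs. Under Markovian assumptions, they prove convergence to a stationary point of the long-run cost. They also report that this cost is quasi-convex and that the method works with Pareto service times, and they name pipelines as future work. Their theorem does not cover global optimality, non-Markovian dynamics or pipelines. Nor does it say how far the best threshold policy is from the best policy.

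### A. Contribution

We address the following question: *can gradient descent, run on one trajectory of a non-Markovian system, approach the optimum over all autoscaling policies?*

We show that it can, after a change of variables. Decisions are expressed as functions of a *shadow system*, a copy of the platform in which no request ever waits. The shadow is unaffected by the policy, and the controller can maintain it in real time. In these variables the problem is convex, up to a fluctuation whose variance is bounded by the *overhead* rather than by the traffic volume.

Our results concern a platform without a concurrency limit or rejections, with known duration laws (Assumption 1) and exogenous arrivals (Assumption 2).

- **Convexity (Theorem 1).** The optimal overhead per unit time $j$ is within $O(1+\sqrt j)$ of the value of a convex program, uniformly over arrival processes and horizons. An explicit tracking policy turns any candidate solution into an autoscaler.
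- **Learning (Theorem 2).** Online gradient descent competes with the best member of any linear family of candidate solutions. It needs no parameter perturbation and no mixing assumption. Its regret is of order $\sqrt T$, plus a term for long periods with few requests.
- **Global guarantee (Theorem 3 and Corollary 1).** For stationary ergodic arrivals and a sufficiently rich family, the learner attains the optimal long-run overhead over all policies, up to the same square-root error. For Poisson arrivals it is optimal within a factor $1+O(\lambda^{-1/4})$.

### B. Organization

Section II discusses earlier work and Section III gives the model. Section IV constructs the shadow system and the tracking policy. Section V presents the learning algorithm and the main results, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

### A. Review of Autoscaling with Setup Times

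Queues with setup times have been analyzed under fixed policies, with exponential [3] or deterministic [4] setups. For Markovian models, Maccio and Down [5] derive structural properties of optimal policies, and Carlsson and Eager [6] compute such policies numerically. Mukherjee et al. [7] and Anselmi [8] give policies whose waiting time and relative energy waste vanish in the mean-field limit. That criterion does not distinguish among policies with overhead $o(\lambda)$. The learning scheme of [1] extends the one-parameter method of [2].

Convex formulations of capacity scaling appear in [9], [10], for divisible workloads and without initialization delays. For systems with a fixed number of exponential servers, diffusion control problems yield asymptotically optimal scheduling rules [11] and numerical methods [12].

### B. Positioning of Our Work

The closest technical antecedent is Reed's representation of the G/GI/N queue as an infinite-server queue plus a convolution term [13]. Equations (8) below are a controlled network version of it. Tracking the solution of a relaxed problem is a classical idea, used at fluid scale in [14]. Our coupling uses the standard Poisson embedding of point processes [15].

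The idea of obtaining convexity by feeding back disturbances instead of states comes from linear control. Agarwal et al. [16] combine it with online convex optimization with memory [17], [18], and the proof of Theorem 2 follows their approach.

What we add is a two-sided, non-asymptotic comparison between a convex program and the discrete control problem with setup times. It rests on a variance bound valid for every policy (Lemma 1) and on a stability estimate for the tracking policy (Lemma 2).

## III. System Description

The platform hosts finitely many functions $f$. There are $d$ *stages* $c$, partitioned into ordered lists called *pipelines*. Each request belongs to a pipeline, known on arrival, and visits its stages in order. We write $c\in f$ if function $f$ executes stage $c$. A function may execute several stages, of the same or of different pipelines. The stage preceding $c$ is $c^-$, and terms indexed by $c^-$ are zero when $c$ is a first stage.

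An instance is *cold*, *initializing*, *idle* or *busy*, and the supply of cold instances is unlimited. Initially all instances are cold and there are no requests. A policy may launch a cold instance, start a waiting request on an idle instance, or retire an idle instance. Services and initializations cannot be interrupted, and no request is rejected.

A policy may use the whole observed past, private randomness and the law of the workload. It learns a duration only when that duration ends, and it takes finitely many actions in bounded time.

**Assumption 1 (Durations).** *Service and initialization times are mutually independent and independent of the arrivals. Their laws are known to the controller.*

*(1.a) The service law $G_c$ has a finite mean, a density $g_c$, and a hazard rate $h_c$ of bounded variation on $[0,\infty)$.*

*(1.b) The initialization law $F_f$ is a law on $(0,\infty)$ with finite second moment.*

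Condition (1.a) covers exponential, hyperexponential, Erlang and lognormal laws, and Pareto laws with finite mean. Condition (1.b) allows deterministic initialization.

**Assumption 2 (Arrivals).** *Arrival times are positive. For a known $\lambda\ge1$, the number $A(t)$ of arrivals by time $t$ satisfies $\mathbb E A(t)\le\lambda t$ for all $t\geq 1$.*

Arrivals may be batched, correlated, non-stationary or deterministic.

All processes vanish at negative times. We write $|\cdot|$ for the Euclidean norm, $\|y\|=\int_0^T|y(t)|\,dt$, $\bar F=1-F$, and $*$ for convolution. The letter $C$ denotes constants that depend only on the pipelines, the duration laws and the cost weights. In particular, they do not depend on $\lambda$, $T$, the arrival process or the policy.

Let $I_f(t)$ be the number of idle instances, $U_f(t)$ the number of launches by time $t$, and $Q_c(t)$ the number of waiting requests. Given positive weights, the *overhead* of a policy $\pi$ is

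$$J_T(\pi)=\mathbb E\Big[\sum_f\big(\alpha_f\|I_f\|+\kappa_fU_f(T)\big)+\sum_cw_c\|Q_c\|\Big],\qquad J_T^*=\inf_\pi J_T(\pi).\tag{1}$$

**Remark 1.** *For one function, (1) is the cost of [1] without the concurrency limit. Initialization energy is charged at launch. Service energy is omitted because it is the same for all policies that serve every request.*

## IV. Auto-scaling Policy

*The shadow system.* The shadow receives the same arrivals as the platform, and each request goes through its stages without waiting. Let $A_c(t)$ count the entries into stage $c$ of the shadow. Let $D_c(t)$ be the number of requests in that stage, and put $D_f=\sum_{c\in f}D_c$. The history $\mathcal H_t$ consists of the unlabelled shadow trajectories of the requests up to time $t$.

We couple the two systems as follows. Let $\bar h=\max_c\sup h_c$. Attach to each request and each of its stages an independent unit-rate Poisson process on $\mathbb R_+\times[0,\bar h]$. A stage-$c$ service begun at time $s$ ends at the first point $(t,\zeta)$ with $t>s$ and $\zeta\le h_c(t-s)$. The real and shadow executions use the *same* points. Each system has the correct law, and the shadow does not depend on the policy.

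**Remark 2.** *The controller can realize this coupling online. It draws private Poisson points and deletes those under the curve $h_c(t-s)$ while the real service is in progress. At the real completion time, it inserts one point at a uniform height under that curve. The resulting point processes have Lebesgue compensators and no common jumps. By Watanabe's characterization [19, Ch. II], they are independent Poisson processes, independent of the arrivals and initialization times. A policy may therefore observe the shadow.*

*Plans.* A *plan* $x=(v_f,u_f,z_c)_{f,c}$ is a vector of real $(\mathcal H_t)$-progressive processes with $\mathbb E\|x\|<\infty$ for every $T$. Here $v_f$ is a target stock of instances above the shadow load, $u_f$ is a launch rate, and $z_c$ is a target lag behind the shadow.

Let $(\mathsf S_\eta y)(t)=\eta^{-1}\int_{t-\eta}^ty$, and fix $\eta=1/\lambda$. A plan determines

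$$\dot p_f=D_f+v_f-p_f,\quad p_f(0)=0,\qquad r_f=u_f-\dot p_f,\qquad k_f=p_f-\bar F_f*u_f,\tag{2}$$

$$b_c=\mathsf S_\eta(A_c-z_c),\qquad y_c=A_c-b_c,\qquad \Delta_c(t)=\sup_{s\le t}b_c(s)-b_c(t),\tag{3}$$

$$i_f=k_f-\sum_{c\in f}(D_c-y_c+g_c*y_c),\qquad q_c=y_c-g_{c^-}*y_{c^-}.\tag{4}$$

These are the planned number of non-cold instances $p_f$, retirement rate $r_f$, warm capacity $k_f$, cumulative starts $b_c$, idle instances $i_f$ and waiting requests $q_c$. A plan need not be physically possible. For example, $\Delta_c>0$ means that it tries to undo service starts.

*Tracking.* Let $B_c$ count real service starts and $R_f$ real retirements. The *shortfall* of stage $c$ is $\xi_c=b_c+\Delta_c-B_c$. Put $\xi=\sum_c\xi_c$ and $\nu_f=u_f^-+r_f^-$. With constants $\gamma,H$ fixed in Lemma 2, define the nondecreasing targets

$$U_f^\circ(t)=\int_0^t(u_f+\nu_f+\gamma\xi),\qquad R_f^\circ(t)=\int_0^t(r_f+\nu_f)+\gamma\int_0^tF_f(t-s-H)\,\xi(s)\,ds.$$

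> **Policy 1: Tracking a plan $x$.**
>
> At every time, apply the following rules until none applies.
>
> 1. If $U_f+1\le U_f^\circ$, launch an instance of $f$.
> 2. If $\xi_c\ge1$, a request waits at $c$, and its function has an idle instance, start that request.
> 3. If $R_f+1\le R_f^\circ$ and $f$ has an idle instance, retire it.

The policy thus follows the plan and launches extra instances at a rate proportional to the shortfall. The extra capacity is withdrawn after about $H$ time units. Since $b_c+\Delta_c$ is nondecreasing, we always have $\xi_c\ge0$.

## V. Learning Algorithm

### A. Convex Stochastic Optimization Problem

The infeasibility and the loss of a plan are

$$\Gamma=\sum_f(i_f^-+u_f^-+r_f^-)+\sum_c(q_c^-+\Delta_c),$$

$$\ell_x=\sum_f(\alpha_fi_f^++\kappa_fu_f^+)+\sum_cw_cq_c^++\Lambda\Gamma.\tag{5}$$

Set $L_T(x)=\mathbb E\int_0^T\ell_x(t)\,dt$ and $L_T^*=\inf_xL_T(x)$. The quantities $u,r,i,q,b$ are affine in $x$, and $\Delta$ is a supremum of affine functions. Hence $\ell_x(t)$ is convex in $x$ on every sample path of the shadow.

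**Theorem 1.** *Under Assumptions 1 and 2, there are constants $\gamma,H,\Lambda,C$, depending only on the pipelines, duration laws and weights, such that the following hold for all $T\ge1$.*

*(a) For every policy with finite overhead $J=J_T(\pi)$, some plan satisfies $L_T(x)\le J+C(T+\sqrt{TJ})$.*

*(b) For every plan with loss $L=L_T(x)$, Policy 1 has overhead at most $L+C(T+\sqrt{TL})$.*

*Consequently,*

$$\Big|\frac{J_T^*}T-\frac{L_T^*}T\Big|\le C\Big(1+\sqrt{J_T^*/T}\Big).\tag{6}$$

The proof is in Appendices A and B.

**Remark 3.** *This differs from the linear program over occupation measures of a Markov decision process. The variables here are the actions themselves, as functions of an uncontrolled process. Every linear parametrization therefore preserves convexity, and a sample subgradient can be computed from one trace.*

### B. Online Gradient Descent Algorithm

Let $\phi(t)$ be any finite-dimensional $(\mathcal H_t)$-progressive feature vector with $|\phi(t)|\le1$. It may encode recent load, request ages or the time of day. For a matrix $\theta$ in the Euclidean ball $\Theta$ of radius $\rho$, put $x^\theta(t)=\theta\phi(t)$.

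> **Algorithm 2: Gradient descent on plans.**
>
> Set $\theta_1=0$. For $n=1,2,\dots$:
>
> 1. On $[n-1,n)$, extend the current plan by $x(t)=\theta_n\phi(t)$ and continue running Policy 1.
> 2. From the shadow history, compute a subgradient $\nabla_n$ at $\theta_n$ of $\theta\mapsto\int_{n-1}^n\ell_{x^\theta}(t)\,dt$.
> 3. Set $\theta_{n+1}=\operatorname{Proj}_\Theta(\theta_n-\rho n^{-1/2}\nabla_n)$.

The term $\Delta$ can have a long memory when requests are scarce. We measure this memory by

$$\omega(t)=\sup\{s\in[0,t]:\ \mathsf S_\eta A_c(t)-\mathsf S_\eta A_c(t-s)\le2\rho\ \text{ for some }c\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for every integer $T\ge1$, Algorithm 2 has overhead at most $L+C(T+\sqrt{TL})$, where*

$$L=\min_{\theta\in\Theta}L_T(x^\theta)+\mathrm{Reg}_T,\qquad \mathrm{Reg}_T=C\rho\Big(\sqrt T+\mathbb E\int_0^T\min\Big\{1,\frac{\omega(t)}{\sqrt{1+t}}\Big\}dt\Big).\tag{7}$$

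*The constant $C$ does not depend on $\rho$, on the features or on their number.*

### C. Convergence Under Stationary Ergodic Arrivals

We now compare the learner with all policies. Let $j^*=\liminf_{T\to\infty}J_T^*/T$. This is finite, since one may launch a dedicated instance for every stage of every request.

The *record of length $l$* at time $t$ lists, request by request, the shadow entries and exits in $(t-l,t]$, with times measured from $t$. Fix nested finite partitions $\mathcal P_1,\mathcal P_2,\dots$ such that $\mathcal P_l$ depends only on the record of length $l$, and such that together they generate the $\sigma$-field of all records. They exist because that $\sigma$-field is countably generated, and they need not depend on the workload. The *tabular features of depth $m$* are the indicators of the cells of $\mathcal P_l$, multiplied by $2^{-l/2}$, for $l\le m$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that the arrivals, marked by their pipelines, are the restriction to $(0,\infty)$ of a stationary ergodic process with a positive rate for each pipeline. For all sufficiently large $m$ and $\rho$, Algorithm 2 with tabular features of depth $m$ satisfies*

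$$\limsup_{T\to\infty}\frac{J_T}T\le j^*+C\big(1+\sqrt{j^*}\big).$$

*The required sizes of $m$ and $\rho$ may depend on the arrival process, but $C$ does not.*

### D. Application to Poisson Arrivals

**Corollary 1.** *Let Assumption 1 hold. Let arrivals be Poisson with total rate $\lambda\ge1$, split independently among the pipelines in fixed positive proportions. With constants that may also depend on these proportions:*

*(a) $J_T^*\ge(\sqrt\lambda/C-C)T$ for $T\ge2$;*

*(b) $\mathrm{Reg}_T\le C\rho\sqrt T$ whenever $\rho\le\lambda$;*

*(c) the long-run overhead in Theorem 3 is at most $(1+O(\lambda^{-1/4}))j^*$ as $\lambda\to\infty$.*

In particular, take $\rho=O(\sqrt\lambda)$ and $\lambda$ large. The regret within the chosen family is then a fraction $O(T^{-1/2})$ of the optimal overhead, uniformly in $\lambda$.

## VI. Conclusion

Under Assumptions 1 and 2, and without a concurrency limit, optimal autoscaling and scheduling of serverless pipelines reduces to convex optimization, with an error of the order of the square root of the optimum. For stationary ergodic arrivals and sufficiently rich features, gradient descent on a single trajectory approaches the optimum over all policies within that error.

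The results have three main limits. The duration laws must be known. The constants are not optimized and may grow quickly with the number of stages. Theorem 3 does not bound the number of features needed. Finding small effective feature sets and including concurrency limits are natural next steps.

## Appendix A: Balance Equations and Their Noise

Fix a policy, possibly observing the shadow, with $J=J_T(\pi)<\infty$. Let $A_c'$ and $B_c'$ count completions in the shadow and in the real system. Let $Z_f$ be the number of initializing instances. Define

$$X_c=B_c-B_c',\qquad K_f=U_f-R_f-Z_f,\qquad Y_c=A_c-B_c,$$

$$M_c=A_c'-B_c'-g_c*Y_c,\qquad N_f(t)=Z_f(t)-\int_{[0,t]}\bar F_f(t-s)\,dU_f(s).$$

We have $D_c=A_c-A_c'$, and $A_c=A'_{c^-}$ unless $c$ is a first stage. It follows that

$$X_c=D_c-Y_c+g_c*Y_c+M_c,\quad Q_c=Y_c-g_{c^-}*Y_{c^-}-M_{c^-},\quad I_f=K_f-\sum_{c\in f}X_c.\tag{8}$$

**Lemma 1.** $\mathbb E\|Y\|\le CJ$ *and* $\mathbb E\|M\|+\mathbb E\|N\|\le C\sqrt{TJ}$.

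*Proof.* Use the filtration that reveals all arrivals, initialization times and private randomness at time zero, and reveals the Poisson points as time passes. Write $\langle s,t\rangle=|s\wedge T-t\wedge T|$.

For one request at one stage, let $a,a'$ be its shadow entry and exit times. Let $s,s'$ be its real start and completion times, possibly infinite. All four are stopping times. We drop the index $c$ and write $\sigma$ for the mean of $G$.

*Step 1: $\mathbb E\langle a',s'\rangle\le C\,\mathbb E\langle a,s\rangle$.* Let $t_1=a\wedge s$ and $t_2=a\vee s$, let $t_1',t_2'$ be the corresponding completion times, and put $W=\langle a,s\rangle$. There are three cases.

If $t_2\ge T$, then $\langle t_1',t_2'\rangle\le W$.

Next consider the event $E=\{t_2<T\}\cap(\{W>1\}\cup\{t_1'\le t_2\})$, which is known at time $t_2$. Markov's inequality and the bound $h\le\bar h$ on the completion intensity give $\mathbb P(E)\le(1+\bar h)\mathbb EW$. On $E$,

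$$|t_1'-t_2'|\le W+(t_2'-t_2)+(t_1'-t_1-1)^+\mathbf 1_{\{W>1\}}.$$

The mean residual life at age $\tau$ is at most $\sigma/\bar G(\tau)$, and $\bar G(1)\ge e^{-\bar h}$. The event $\{W>1\}$ is known at time $t_1+1$. So $E$ contributes at most $\mathbb EW+\sigma\mathbb P(E)+\sigma e^{\bar h}\mathbb P(W>1)\le C\,\mathbb EW$.

In the remaining case, both services are in progress at time $t_2$, with ages $W\le1$ and $0$. They end together unless a point between the two hazard curves ends one of them first. At time $t_2+\tau$, such points have intensity $|h(\tau+W)-h(\tau)|$. Given the past at $t_2$, both services last until then with probability at most $\min\{\bar G(\tau),\bar G(\tau+W)/\bar G(W)\}$. This probability times the mean residual life of either service is at most $\sigma e^{\bar h}$. The conditional mean of $|t_1'-t_2'|$ is therefore at most

$$\sigma e^{\bar h}\int_0^\infty|h(\tau+W)-h(\tau)|\,d\tau\le\sigma e^{\bar h}\,\mathrm{TV}(h)\,W,$$

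where $\mathrm{TV}(h)$ is the total variation of $h$. This proves Step 1.

*Step 2: total displacement.* At stage $c$, the quantity $\langle a,s\rangle$ is at most $\langle a',s'\rangle$ at stage $c^-$ plus the time the request waits at $c$ before $T$. Induction along the pipeline gives, at every stage,

$$\mathbb E\sum_{\text{requests}}\big(\langle a,s\rangle+\langle a',s'\rangle\big)\le CJ.\tag{9}$$

Since $\|Y_c\|\le\sum\langle a,s\rangle$, the first claim follows.

*Step 3: service noise.* The variable $M_c(t)$ is the sum over requests of

$$\big[\mathbf 1_{\{a'\le t\}}-G(t-a)\big]-\big[\mathbf 1_{\{s'\le t\}}-G(t-s)\big].\tag{10}$$

Let $\tilde\Pi$ be the compensated Poisson process of the request at this stage. Using $(1/\bar G)'=h/\bar G$, the first bracket equals

$$\int_{(0,t]\times[0,\bar h]}\mathbf 1_{\{a<\tau\le a',\ \zeta\le h(\tau-a)\}}\frac{\bar G(t-a)}{\bar G(\tau-a)}\,\tilde\Pi(d\tau,d\zeta).$$

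The second bracket has the same form. The integrands are bounded and predictable, and different requests have independent Poisson processes. Hence the terms (10) are centered and orthogonal, given the arrivals.

The square of (10) is at most $2|\mathbf 1_{\{a'\le t\}}-\mathbf 1_{\{s'\le t\}}|+2|G(t-a)-G(t-s)|$. Its integral over $[0,T]$ is at most $2\langle a',s'\rangle+2\langle a,s\rangle$. By (9), $\mathbb E\int_0^TM_c^2\le CJ$.

*Step 4: initialization noise.* Condition on all primitive randomness except the initialization times of $f$. The time of the $n$th launch of $f$ then depends only on the first $n-1$ of these times. So $N_f(t)$ is a sum of martingale differences in launch order, and

$$\mathbb EN_f(t)^2\le\mathbb E\int_{[0,t]}\bar F_f(t-s)\,dU_f(s).$$

Thus $\mathbb E\int_0^TN_f^2\le C\,\mathbb EU_f(T)\le CJ$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Proof of Theorem 1

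### A. From a Policy to a Plan

For nondecreasing $y$ we have $\|y-\mathsf S_\delta y\|\le\delta y(T)$. Choose $\delta>0$ with $\delta\sum_f\mathbb EU_f(T)\le T$. On $[0,T]$ set

$$z_c=Y_c,\qquad u_f=\tfrac d{dt}\mathsf S_\delta U_f,\qquad p_f=\mathsf S_\delta(U_f-R_f),\qquad v_f=\dot p_f+p_f-D_f,$$

and let the three signals vanish after $T$. On $[0,T]$ we then have $u_f,r_f\ge0$. Also $b_c=\mathsf S_\eta B_c$ is nondecreasing, so $\Delta_c=0$, and $\|y_c-Y_c\|\le\eta A(T)$.

The process $K_f+N_f=\int F_f(\cdot-s)\,dU_f(s)-R_f$ is a difference of two nondecreasing processes bounded by $U_f(T)$. Since $k_f=\mathsf S_\delta(K_f+N_f)$, we get $\|k_f-K_f-N_f\|\le2\delta U_f(T)$. Comparing (4) with (8) and applying Lemma 1,

$$\mathbb E\|i-I\|+\mathbb E\|q-Q\|\le C(T+\sqrt{TJ}).$$

As $I,Q\ge0$ and $\|u_f\|\le U_f(T)$, the expected loss of these signals is at most $J+C(T+\sqrt{TJ})$.

It remains to make the signals depend on the shadow alone. Let $\mathcal F_t$ be generated by the arrivals and Poisson points up to $t$, the initialization times and the private randomness. The signals are adapted to $(\mathcal F_t)$. Given $\mathcal F_t$, the law of the future shadow depends only on past arrivals and on the current stages and ages in the shadow. These are $\mathcal H_t$-measurable. Hence $\mathbb E[x(t)\mid\mathcal H_\infty]=\mathbb E[x(t)\mid\mathcal H_t]$.

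A progressive version of this conditional expectation is a plan. By Jensen's inequality its loss is no larger, which proves (a).

We record two properties of this plan for Appendix D.

- **(P1)** On $[0,T]$, the process $A_c-z_c=\mathbb E[B_c\mid\mathcal H_\infty]$ is nonnegative and nondecreasing. It never exceeds the number of arrivals so far to the pipeline of $c$.
- **(P2)** $\mathbb E\|x\|\le C(J+\lambda T)$.

For (P2), note that before conditioning $\|\dot p_f\|\le2U_f(T)$ and $\|p_f\|\le\|I_f+Z_f+\sum_{c\in f}X_c\|$. Moreover $\mathbb E\|Z\|+\mathbb E\|Y\|\le CJ$ and $\mathbb E\|X\|+\mathbb E\|D\|\le C\lambda T$.

### B. From a Plan to a Policy

Run Policy 1. On $[0,T]$ we have $0\le\xi_c\le A(T)+\|z_c\|/\eta$. Hence $\mathbb EU_f(T)<\infty$, the overhead $J$ is finite, and Lemma 1 applies.

Put $K_f^\circ=U_f-Z_f-R_f^\circ$ and $\psi_f(t)=F_f(t)-F_f(t-H)$. Then $\psi_f\ge0$ and $\int\psi_f=H$. Rule 3 gives

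$$K_f\ge K_f^\circ,\qquad I_f>0\ \Rightarrow\ K_f<K_f^\circ+1.\tag{11}$$

Rule 1 gives $0\le U_f^\circ-U_f<1$. By the definition of $N_f$, there is a process $\varrho_f$ with values in $[0,1]$ such that

$$K_f^\circ=k_f-\bar F_f*\nu_f+\gamma\psi_f*\xi-N_f-\varrho_f.$$

Substituting $Y_c=y_c+\xi_c-\Delta_c$ into (8) yields

$$K_f^\circ-\sum_{c\in f}X_c=i_f+\sum_{c\in f}(\xi_c-g_c*\xi_c)+\gamma\psi_f*\xi+\varepsilon_f,\tag{12}$$

$$Q_c=q_c+\xi_c-g_{c^-}*\xi_{c^-}+\varepsilon_c,\tag{13}$$

where

$$\varepsilon_f=-\bar F_f*\nu_f-N_f-\varrho_f-\sum_{c\in f}(\Delta_c-g_c*\Delta_c+M_c),\qquad \varepsilon_c=-\Delta_c+g_{c^-}*\Delta_{c^-}-M_{c^-}.$$

Define $e=1+\sum_f(i_f^-+|\varepsilon_f|)+\sum_c(q_c^-+|\varepsilon_c|)$. Then

$$\|e\|\le C\big(T+\|\Gamma\|+\|M\|+\|N\|\big).\tag{14}$$

**Lemma 2.** *There are $\gamma$ and $H$, depending only on the pipelines and duration laws, such that $\|\xi\|\le C\|e\|$ on every sample path.*

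*Proof.* Choose $t_0$ with $F_f(t_0)\ge1/2$ for all $f$. For $H>t_0$, put $\psi=\frac12\mathbf 1_{[t_0,H)}$, so that $\psi\le\psi_f$. Let $g=\sum_cg_c$ and $\Xi=(g*\xi-\gamma\psi*\xi)^+$.

By Rule 2, at each time and for each $c\in f$, one of the following holds: $\xi_c<1$, $Q_c=0$ or $I_f=0$. In the second case use (13). In the third, the left side of (12) is nonpositive by (11). In all cases,

$$\xi_c\le g_{c^-}*\xi_{c^-}+\Xi+e.\tag{15}$$

Integrating (15) and proceeding along each pipeline gives

$$\|\xi\|\le d^2(\|\Xi\|+\|e\|).\tag{16}$$

Summing (15) over $c$ also gives $\xi\le2d(g*\xi+e)$. Iterating this inequality, with $\chi=(2d)^{n-1}g^{*n}$,

$$g*\xi\le\chi*\xi+\sum_{l=1}^{n-1}(2d)^lg^{*l}*e.$$

The kernel $\chi$ is bounded and integrable. Since $g\le d\bar h$, its mass on $[0,t_0]$ is at most $(2d)^{n-1}(d\bar ht_0)^n/n!$. Choose $n$ so that this is at most $1/(4d^2)$. Next choose $H>t_0$ with $\int_H^\infty\chi\le1/(4d^2)$, and set $\gamma=2\sup\chi$.

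Now $\chi\le\gamma\psi$ on $[t_0,H)$, so $\|\Xi\|\le\|\xi\|/(2d^2)+C\|e\|$. Inserting this into (16) proves the lemma. ∎

By (11)–(13) and Rule 1,

$$I_f\le i_f^++\xi+\gamma\psi_f*\xi+e,\qquad Q_c\le q_c^++\xi+e,\qquad U_f(T)\le\|u_f^+\|+\|r_f^-\|+\gamma\|\xi\|.$$

Lemma 2 and (14) therefore give a constant $C_0$, independent of $\Lambda$, such that

$$J\le\mathbb E\int_0^T(\ell_x-\Lambda\Gamma)+C_0\,\mathbb E\big(T+\|\Gamma\|+\|M\|+\|N\|\big).$$

Set $\Lambda=C_0$. Lemma 1 yields $J\le L+C(T+\sqrt{TJ})$. This implies $J\le2L+CT$, and substituting back proves (b). Taking infima in (a) and (b) gives (6). ∎

## Appendix C: Proof of Theorem 2

Call $\mathcal D=(D_c,\ A_c-\mathsf S_\eta A_c)_c$ the *input*. Let $\mu_0$ be a unit atom at $0$ plus the density $\exp(-s)+\sum_f\bar F_f(s)+\sum_cg_c(s)$ on $\mathbb R_+$. Let $\mu$ be $\mu_0$ plus its convolution with the uniform law on $[0,\eta]$. By Assumption 1, the mass and first moment of $\mu$ are at most $C$.

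By (2)–(4), the processes $u,r,i,q$ are obtained from $(x,\mathcal D)$ by convolution with signed measures dominated by $C\mu$. For two pairs $(x,\mathcal D)$ and $(\tilde x,\tilde{\mathcal D})$, it follows that

$$|\ell_x-\ell_{\tilde x}|\le C\,\mu*\big(|x-\tilde x|+|\mathcal D-\tilde{\mathcal D}|\big)+C|\Delta-\tilde\Delta|.\tag{17}$$

For a common shadow, $|\Delta_c(t)-\tilde\Delta_c(t)|\le2\sup_{s\le t}|z_c(s)-\tilde z_c(s)|$. Hence each function $\theta\mapsto\int_{n-1}^n\ell_{x^\theta}$ is convex and $C$-Lipschitz.

We use the following bound from [18]. For convex $C$-Lipschitz losses on a ball of radius $\rho$, projected subgradient descent with steps $\rho/\sqrt n$ has regret at most $(2+C^2)\rho\sqrt T$. Thus, on every sample path,

$$\sum_{n=1}^T\int_{n-1}^n\ell_{x^{\theta_n}}\le\min_{\theta\in\Theta}\int_0^T\ell_{x^\theta}+C\rho\sqrt T.\tag{18}$$

It remains to compare the played plan $x$ with $x^{\theta_n}$ at a time $t\in[n-1,n)$. The step sizes give $|\theta_n-\theta_l|\le C\rho(n-l)/\sqrt n$ for $l\le n$. Hence

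$$|x(t-s)-x^{\theta_n}(t-s)|\le C\rho\min\{1,(1+s)/\sqrt{1+t}\}.$$

The first term of (17) is therefore at most $C\rho/\sqrt{1+t}$.

Both plans are bounded by $\rho$. By the definition of $\omega$, the supremum defining $\Delta_c(t)$ may be restricted to $[t-\omega(t),t]$ for both. The second term of (17) is thus at most $C\rho\min\{1,(2+\omega(t))/\sqrt{1+t}\}$.

Integrating, adding (18) and taking expectations gives $L_T(x)\le\min_\theta L_T(x^\theta)+\mathrm{Reg}_T$. Theorem 1(b) completes the proof. ∎

## Appendix D: Proof of Theorem 3

Write $j^+$ for a bound of the form $j^*+C(1+\sqrt{j^*})$, where $C$ may increase from line to line. The *stationary shadow* is the shadow fed by the arrivals on the whole real line. For stationary integrable signals, define the loss by taking convolutions and suprema over the whole past. This involves only increments of $A_c$ and $b_c$.

*Step 1: a plan for one block of arrivals.* Take a large $T$ and a policy with $J_T\le(j^*+1)T$. Theorem 1(a) gives a plan $x$ with $L_T(x)\le j^+T$ that satisfies (P1) and (P2).

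For $T'\in[T-\sqrt T,T]$, delete all arrivals after $T'$. Keep $x$ up to $T'$, and for $t>T'$ put

$$u_f(t)=v_f(t)=0,\qquad z_c(t)=-\big(A_c(T')-z_c(T')-A_c(t)\big)^+.$$

By (P1), $A_c-z_c$ remains nondecreasing, so $\Delta\equiv0$. Also, for $t>T'$, $|z_c(t)|$ is at most the number of requests still in the shadow. Applying (17) with the zero pair,

$$\int_{T'}^\infty\ell_x\le C\int_0^{T'}(|x|+|\mathcal D|)(s)\,\mu\big((T'-s,\infty)\big)\,ds+C\int_{T'}^\infty(|x|+|\mathcal D|).$$

The tail of $\mu$ is integrable. By (P2) and $\mathbb E\|\mathcal D\|\le C\lambda T$, the mean of the first term, averaged over $T'$, is $O(\sqrt T)$ for the fixed workload. Choose a deterministic $T'$ that achieves this bound.

Let $S$ be a sum of independent service times, one for each stage. The mean of the second term is at most

$$C\lambda\int_0^{T}\mathbb E(S-s)^+ds+C\eta\,\mathbb EA(T)\le o(T)+CT.$$

For $T$ large enough, we obtain $\mathbb E\int_0^\infty\ell_x\le j^+T'$ and $\mathbb E\int_0^\infty|x|<\infty$.

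*Step 2: a stationary plan.* For each $s\in\mathbb R$, apply Step 1 to the requests of the stationary shadow that arrive in $(s,s+T']$. This gives signals $x^{(s)}$ that vanish before $s$. Put

$$\bar x(t)=\frac1{T'}\int_{\mathbb R}x^{(s)}(t)\,ds.$$

This process is stationary and integrable, and it is a function of the shadow's past.

Each request belongs to the blocks indexed by a set of $s$ of length $T'$. The same average of the block inputs is therefore the stationary input, and likewise for the increments of $A_c$. Consequently, $A_c-\bar z_c$ is nondecreasing outside a null set of times. The loss is jointly sublinear in the signals and the input, so $\mathbb E\ell_{\bar x}(0)\le j^+$.

*Step 3: approximation by features.* Clip each coordinate of $\bar x$ to $[-\rho_0,\rho_0]$, and call the result $\hat x$. The process $A_c-\hat z_c$ is the median of $A_c-\rho_0$, $A_c-\bar z_c$ and $A_c+\rho_0$. It is thus nondecreasing, and $\hat\Delta=0$. By (17), the mean loss increases by at most $1$ if $\rho_0$ is large.

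Let $x^l(t)$ be the conditional expectation of $\hat x(t)$ given the current cell of $\mathcal P_l$. Its coordinates are bounded by $\rho_0$, and $\mathbb E|x^l(0)-\hat x(0)|\to0$ by martingale convergence.

Let $\omega_0$ be the stationary version of $\omega(0)$ with radius $\rho_0$. It is finite almost surely, since every stage has infinitely many past entries. For every $s>0$,

$$\mathbb E\Delta^l_c(0)\le2\rho_0\,\mathbb P(\omega_0>s)+2\eta^{-1}(s+1)\,\mathbb E|x^l(0)-\hat x(0)|.$$

Letting $l\to\infty$ and then $s\to\infty$ shows that $\mathbb E\Delta_c^l(0)\to0$. By (17), some $x^l$ has mean loss at most $j^+$. For all $m\ge l$ and all sufficiently large $\rho$, this plan equals $x^\theta$ for some $\theta\in\Theta$.

*Step 4: starting empty.* The stationary shadow contains finitely many requests at time $0$. After an almost surely finite time, its input and features therefore coincide with those of the shadow started empty. By domination, the mean differences between the two inputs and between the two versions of $x^\theta$ are bounded and tend to zero.

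The stationary version of $\omega(t)$ is finite, and its law does not depend on $t$. So, with probability tending to one, the two systems have the same $\omega(t)$ and the same $\Delta(t)$. In both, $\Delta_c\le2\rho$. By (17), $\limsup_TL_T(x^\theta)/T\le j^+$.

Finally, $\omega(t)$ is tight, so $\mathrm{Reg}_T=o(T)$. Theorem 2 and the monotonicity of $J_T$ in $T$ complete the proof. ∎

## Appendix E: Proof of Corollary 1

(a) Let $f$ execute a first stage. Each request contributes $-1$, $0$ or $1$ to $D_f(t+1)-D_f(t)$. This increment is therefore a difference of independent Poisson variables, and the first has mean at least $\lambda/C$. The largest atom of that variable is at most $C/\sqrt\lambda$. Hence

$$\mathbb E|D_f(t+1)-D_f(t)|\ge\sqrt\lambda/C-C.$$

By (8), $D_f=K_f-I_f+\sum_{c\in f}(Y_c-g_c*Y_c-M_c)$. The total variation of $K_f$ on $[0,T]$ is at most $2U_f(T)$. For any policy, Lemma 1 now gives

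$$\mathbb E\int_0^{T-1}|D_f(t+1)-D_f(t)|\,dt\le C(J+T),$$

and (a) follows.

(b) The entries into each shadow stage form a Poisson process whose intensity is at least $\lambda/C$ after a fixed time. If $\omega(t)>s$ and $\rho\le\lambda$, some stage has at most $2\lambda$ entries in $(t-s,t-1]$. For $s$ above a constant, the Poisson lower-tail bound makes this probability at most $C\exp(-s/C)$. Thus $\sup_t\mathbb E\omega(t)\le C$, and (7) gives (b).

(c) By (a), $j^*\ge\sqrt\lambda/C-C$. Apply Theorem 3. ∎
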